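\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\Ror}{R_{\rm or}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\RI}{\operatorname{RI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Limits of model selection by penalized empirical risk\\ in linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how closely model selection by penalized empirical risk can approach the oracle in a
statistical linear inverse problem with an overcomplete dictionary. We prove a lower bound that
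holds for every operator, every dictionary and every nonrandom penalty. Together with an upper
bound, it determines the smallest risk inflation of the method up to a factor that is logarithmic
in the dimension $n$ and in the condition number of the operator.
We then take up the example simulated by Abramovich, De Canditiis and Pensky, a Volterra operator
of order one with the union of the Daubechies and Haar bases, letting $n$ grow and admitting models
of all sizes. Every nonrandom penalty loses a factor of order at least $\sqrt n$ against the oracle.
With the best tuning constant, their model selection and Q-aggregate estimators both have risk
inflation of exact order $\sqrt n\,\ln n$. The optimal order over all estimators is $\ln n$, and it
is attained in $O(n\ln^2 n)$ operations.
\end{abstract}

\noindent{\em AMS Subject Classification}: Primary: 62G05. Secondary: 62C20, 42C40

\section{Introduction}\label{sec:intr}

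In a statistical linear inverse problem one observes
\begin{equation}\label{eq:model}
y=Af+\sigma\varepsilon
\end{equation}
and wishes to recover $f$. When the problem is ill-posed, inverting $A$ amplifies the noise, and
the inverted data have to be regularized. A common way to do so is to project them on a subspace
of small dimension, chosen by minimizing the empirical risk plus a penalty. Such a rule is judged
against an oracle that knows the best subspace. Following Foster \& George (1994), we call the
worst ratio of the two risks the {\em risk inflation}.

For direct problems, where $A$ is the identity, a penalty proportional to the model size gives
risk inflation $O(\ln p)$ for any dictionary of $p$ atoms, and for an orthonormal dictionary no
estimator has a smaller order. For inverse problems, much is known when $f$ is expanded in a single
basis adapted to the operator (Donoho, 1995; Cavalier {\em et al.}, 2002; Cavalier \& Golubev, 2006;
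Cavalier \& Rei{\ss}, 2014). Pensky (2016) treated overcomplete dictionaries by the Lasso under a
compatibility condition. Abramovich, De Canditiis \& Pensky (2017), hereafter ADP, removed that
condition. They penalized a model by the sum of the noise variances of its atoms, and used this
penalty both for model selection and for the Q-aggregation of Dai {\em et al.} (2012). Their
Corollary 1 bounds the risk by a multiple of
\begin{equation}\label{eq:adp}
\kappa_r^2\,\nu_r^{-2}\,\ln p
\end{equation}
times the oracle risk. Here $\nu_r^2$ and $\kappa_r^2$ are the extreme $r$-sparse eigenvalues of
the Gram matrix of the dictionary, and the models have at most $r/2$ atoms and a restricted total
variance.

For natural dictionaries $\nu_r$ can be very small or zero. Since the factor $\nu_r^{-2}$ is not
needed in direct problems, one may hope that a finer analysis or another penalty would remove it.
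If not, one would like to know whether the obstacle lies in the problem or in the method.

We answer the first question for all operators and dictionaries. Suppose that a model selection
estimator has risk at most $R$ at all positive multiples of two vectors $f$ and $g$. We show that,
whatever the nonrandom penalty, $R$ is at least a constant times the variance of the inverted noise
in the direction $g-f$. A version with many vectors, together with an upper bound, identifies up to
one logarithmic factor the best quantity that can replace \eqref{eq:adp}.

We answer the second question in the setting of the simulation study of ADP, with growing $n$ and
with models of all sizes. The smallest risk inflation has the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
model selection or Q-aggregation, best multiple of the ADP penalty & $\sqrt n\,\ln n$\\
model selection, best nonrandom penalty & between $\sqrt n$ and $\sqrt n\,\ln n$\\
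all estimators & $\ln n$\\
\hline
\end{tabular}
\end{center}
Thus the logarithmic oracle inequality holds in this example with no restriction on the model size,
but no choice of penalty delivers it. For operators of any integer order $\beta$ and sufficiently
smooth wavelets, $\sqrt n$ becomes $n^{1-1/(2\beta)}$.

Lower bounds for least squares procedures have been obtained mainly in direct problems.
Birg\'e \& Massart (2007) showed that penalties below a minimal level fail. Chatterjee (2014) and
Bellec (2017) bounded the error from below under convex constraints and convex penalties, and
Zhang {\em et al.} (2017) exhibited bad local minima for coordinate-separable penalties in sparse
regression. Our bound assumes nothing about the size or the form of the penalty. It also differs
from the familiar suboptimality of selectors in aggregation (see Dai {\em et al.}, 2012), which
concerns signals far from all the models. The signals used here belong to the models.

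Section~\ref{sec:notations} fixes the notation, and Section~\ref{sec:general} contains the general
bounds. Section~\ref{sec:wavelets} applies them to two wavelet bases and treats Q-aggregation.
The optimal estimator is constructed in Section~\ref{sec:optimal}. The Appendix collects the proofs.

\section{Setup and notations}\label{sec:notations}

In \eqref{eq:model}, let $f\in\mathbb R^n$, let $A$ be a known invertible $n\times n$ matrix, let
$\sigma>0$ be known and let $\varepsilon$ be standard normal. The inverted data are
$$
z=A^{-1}y=f+\xi,\qquad \xi\sim N(0,\Sigma),\qquad \Sigma=\sigma^2(A^TA)^{-1}.
$$
We write $S=\Tr\Sigma$ and $v(g)=\operatorname{Var}\ip{\xi}{g}=\sigma^2\|A^{-T}g\|^2$.

A dictionary consists of unit vectors $\phi_1,\dots,\phi_p$, called atoms. A model is a set
$M\subseteq\{1,\dots,p\}$, and $\cM$ is any collection of models containing a nonempty one.
Let $V_M$ be the span of the atoms in $M$, and let $H_M$ and $H_M^\perp$ be the orthogonal
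projections on $V_M$ and on its orthogonal complement. Put
$$
\hf_M=H_Mz,\qquad t_M=\Tr(\Sigma H_M),\qquad \pi(M)=\sum_{j\in M}v(\phi_j).
$$
In the notation of ADP, $\pi(M)=\sigma^2\|\Psi_M\|_F^2$. The oracle risk and the risk inflation of
an estimator $\hf$ are
$$
\Ror(f)=\min_{M\in\cM,\,M\ne\emptyset}\left\{\|H_M^\perp f\|^2+t_M\right\},\qquad
\RI(\hf)=\sup_{f\in\mathbb R^n}\frac{E\|\hf-f\|^2}{\Ror(f)}.
$$
The oracle is denied the empty model so that its risk does not vanish at $f=0$. This increases its
risk by at most $t_*=\Ror(0)$.

A {\em penalty} is any nonrandom function $\Pen:\cM\to(-\infty,\infty]$ that is not identically
infinite. It may depend on $A$, $\sigma$ and the dictionary. Infinite values can express
restrictions on the size or the variance of a model. The corresponding {\em model selection
estimator} is $\hf_{\hM}$, where
\begin{equation}\label{eq:mhat}
\hM=\hM(z)\in\underset{M\in\cM}{\operatorname{argmin}}\left\{\|z-\hf_M\|^2+\Pen(M)\right\}.
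\end{equation}
Here and below, ties are broken by an arbitrary measurable rule.

\section{Model selection with an arbitrary penalty}\label{sec:general}

A {\em cone} is a nonempty set $\cK\subseteq\mathbb R^n$ closed under multiplication by positive
numbers. It need not be convex: the main examples are a pair of rays and a union of spaces $V_M$.
Define
$$
\omega(\cK)=\sup_{f,g\in\cK,\ f\neq g}\frac{v(g-f)}{\|g-f\|^2},\qquad
G(\cK)=\sup_{f\in\cK}E\sup_{g\in\cK}\left\{2\ip{g-f}{\xi}-\|g-f\|^2\right\}.
$$
The second quantity is a Gaussian form of the offset complexity that Liang {\em et al.} (2015) used
for upper bounds.

\begin{theorem}\label{th:lower}
Let $\hf_{\hM}$ be the model selection estimator \eqref{eq:mhat} with any penalty, and let
$\cK\ne\{0\}$ be a cone. Suppose that $E\|\hf_{\hM}-f\|^2\le R$ for all $f\in\cK$, where
$0<R<\infty$. Then,
\begin{enumerate}
\item $\omega(\cK)\le 2000\,R$;
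\item $G(\cK)\le CR\ln(e+S/R)$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

It is useful to compare the first part with the usual two-point bound, which applies to all
estimators. For a unit vector $u$ proportional to $g-f$, the two-point bound has order
$\sigma^2/\|Au\|^2$, while Theorem~\ref{th:lower} gives $\sigma^2\|A^{-T}u\|^2$. The second is never
smaller, by the Cauchy--Schwarz inequality. They coincide when $u$ is an eigenvector of $A^TA$, and
hence always in direct problems. They are far apart when $u$ is mostly smooth but has a small rough
component. The smooth part then allows one to tell $f$ from $g$, but the empirical risk compares
them through $\ip{z}{u}$, which is dominated by the noise in the rough part.

Theorem~\ref{th:lower} nearly determines what the method can achieve. For $t\ge t_*$, let $\cK_t$ be
the union of the spaces $V_M$ with $M\in\cM$ and $t_M\le t$, and put
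$$
L=\ln(e+S/t_*),\qquad \cI=\sup_{t\ge t_*}\frac{G(\cK_t)+L\,\omega(\cK_t)}{t}.
$$

\begin{theorem}\label{th:index}
Consider any operator, any dictionary and any collection $\cM$. Then,
\begin{enumerate}
\item for every penalty, $\RI(\hf_{\hM})\ge c\,\cI/L$, where $c>0$ is an absolute constant;
\item for $\Pen(M)=128\,\cI\,t_M$, one has $\RI(\hf_{\hM})\le 640\,\cI$.
\end{enumerate}
\end{theorem}

The gap $L$ is at most $\ln(e+n\|A\|^2\|A^{-1}\|^2)$, whatever the dictionary. It is $O(\ln n)$ for
mildly ill-posed problems, though it can be much larger for severely ill-posed ones.

If all models have at most $r/2$ atoms, then
$\|H_{M\cup M'}\xi\|^2\le\nu_r^{-2}\sum_{j\in M\cup M'}\ip{\xi}{\phi_j}^2$ and
$\pi(M)\le\kappa_r^2t_M$. Hence $\cI\le C\kappa_r^2\nu_r^{-2}(\ln p+L)$, in agreement with
\eqref{eq:adp}. Unlike \eqref{eq:adp}, the index $\cI$ is always finite.

\section{Model selection and Q-aggregation over two wavelet bases}\label{sec:wavelets}

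From now on $n$ is a power of two, and coordinates are numbered $0,\dots,n-1$. Let
$(Dg)_i=g_i-g_{i+1}$, with $g_n=0$. We assume that $A$ has integer order $\beta\ge1$, in the sense
that
\begin{equation}\label{eq:order}
C_A^{-1}\|D^\beta g\|\le\|A^{-T}g\|\le C_A\|D^\beta g\|\qquad\text{for all } g\in\mathbb R^n,
\end{equation}
with $C_A$ independent of $n$. The $\beta$-fold cumulative sum is an example. The Volterra operator
$A_{ij}=e^{-(i-j)/n}1\{j\le i\}$ simulated by ADP satisfies \eqref{eq:order} with $\beta=1$ and
$C_A=2$. Indeed, $(A^{-T}g)_i=g_i-e^{-1/n}g_{i+1}$, so
$\|A^{-T}g-Dg\|\le\|g\|/n\le\min(\|Dg\|,\|A^{-T}g\|)$.

Let $\varphi$ and $w$ be a Daubechies scaling function and wavelet, supported on $[0,s]$ and
$\beta$ times continuously differentiable (Daubechies, 1992). For a power of two $\ell$ and
$k\in\mathbb Z$, define the sequence
\begin{equation}\label{eq:cascade}
\varphi_{\ell k}(i)=\ell^{-1/2}\int\varphi\left(\frac{x+i}{\ell}-k\right)\varphi(x)\,dx,
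\qquad i\in\mathbb Z.
\end{equation}
For $\ell\ge2$, define $w_{\ell k}$ in the same way, with $w$ in place of the first $\varphi$. These
are the sequences generated by the wavelet filters. They have {\em scale} $\ell$ and vanish outside
\begin{equation}\label{eq:support}
\{\ell k,\dots,\ell k+(\ell-1)s\}.
\end{equation}
Fix $J_0\ge1$ and let $\ell_0=2^{-J_0}n$. The $n$-periodizations of $\varphi_{\ell_0k}$,
$0\le k<n/\ell_0$, and of $w_{\ell k}$, $2\le\ell\le\ell_0$, $0\le k<n/\ell$, form the usual discrete
orthonormal wavelet basis. The Haar basis is obtained in the same way from $\varphi=1_{[0,1)}$.

Our dictionary is the union of the two bases, with or without the finest Haar level, and $\cM$
consists of all its subsets. The simulation of ADP has $\beta=1$ and $J_0=3$. In what follows,
$c$ and $C$ denote positive constants that depend only on $\beta$, $C_A$, $J_0$ and the wavelet, and
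$n$ exceeds a constant of the same kind. Put
$$
\Lambda=n^{1-1/(2\beta)}.
$$

For $\alpha\in[1/2,1]$ and $\lambda\ge0$, let $\hf^{\alpha,\lambda}=\sum_M\hat\theta_M\hf_M$, where
$\hat\theta$ minimizes
\begin{equation}\label{eq:Q}
Q(\theta)=\alpha\sum_M\theta_M\|z-\hf_M\|^2+(1-\alpha)\Big\|z-\sum_M\theta_M\hf_M\Big\|^2
+\lambda\sum_M\theta_M\pi(M)
\end{equation}
over probability vectors $\theta$ on $\cM$. For $\alpha=1/2$ this is the Q-aggregate of ADP. For
$\alpha=1$ we take $\hat\theta$ to be a vertex and obtain their model selection estimator. Their
theory takes $\lambda$ proportional to $\nu_r^{-2}\ln p$, while their simulation treats it as a free
parameter.

\begin{theorem}\label{th:wavelets}
Assume \eqref{eq:order} and consider the above dictionary with models of all sizes. Then,
\begin{enumerate}
\item For every penalty there is a signal $f$, spanned by at most $C\ln n$ atoms of one of the two
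bases, such that
$$
E\|\hf_{\hM}-f\|^2\ge c\,\Lambda\,\Ror(f).
$$
\item For every $\alpha\in[1/2,1]$,
$$
c\,\Lambda\ln n\le\inf_{\lambda\ge0}\RI(\hf^{\alpha,\lambda})\le C\Lambda\ln n.
$$
\item There is a multiple $f$ of a single atom such that, with probability at least $0.3$,
$$
\inf_{\lambda\ge0}\|\hf^{1,\lambda}-f\|^2\ge c\,\Lambda\,\Ror(f).
$$
\end{enumerate}
\end{theorem}

By the first two parts, no other penalty improves on the best multiple of the ADP penalty by more
than a factor $O(\ln n)$, and yet all of them lose a power of $n$. By the third part, the loss in
model selection persists even if $\lambda$ is chosen with knowledge of both the data and the signal.

There is no conflict with the theorems of ADP. The Daubechies and the Haar scaling vectors have the
same sum, so $\nu_{16}=0$ when $J_0=3$, and those theorems then concern only models with at most
seven atoms. This exact dependence is not the cause of the loss, however. The first part uses
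linearly independent atoms: one coarse Haar wavelet, and the Daubechies atoms that approximate it
down to a scale $\ell$. For $\ell\asymp n^{1/(2\beta)}$, the Haar wavelet and its approximation both
have oracle risk $O(\sigma^2/n)$ at every amplitude. Their difference lives on $O(\ell)$ points but
retains the jumps. The noise variance in its direction is therefore of order
$\sigma^2/\ell\asymp\Lambda\sigma^2/n$.

We do not treat Q-aggregation with penalties other than those in \eqref{eq:Q}. Note also that
Theorem~\ref{th:wavelets} concerns large $n$ and does not quantify the loss at the value $n=128$
used by ADP.

\section{An optimal estimator}\label{sec:optimal}

The loss in Theorem~\ref{th:wavelets} comes from testing the inverted data against vectors with
jumps. We now fit the data using smooth test vectors only.

A {\em cell} is a dyadic interval $I=\{\ell m,\dots,\ell(m+1)-1\}\subseteq\{0,\dots,n-1\}$ of length
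$|I|=\ell\le\ell_0$. Let $E_I$ be the span of the restrictions to $I$ of the sequences
$\varphi_{\ell k}$, $k\in\mathbb Z$. The restrictions to $[0,1]$ of the functions $\varphi(\cdot-k)$,
$-s<k\le0$, are linearly independent (Lemari\'e \& Malgouyres, 1991; see also Meyer, 1991). We can
therefore fix $\zeta_k\in C_c^\infty(0,1)$ such that
$$
\int\zeta_k(x)\,\varphi(x-k')\,dx=1\{k=k'\},\qquad -s<k,k'\le0.
$$
Put $\zeta_{Ik}(i)=\ell^{-1/2}\zeta_k(i/\ell-m)$. For $\ell\ge\ell_1$, where $\ell_1$ is a large
constant, let $T_Ig$ be the element of $E_I$ that has the same inner products as $g$ with all the
$\zeta_{Ik}$. It is well defined by Lemma~\ref{lem:local} below. For $\ell<\ell_1$, let $T_Ig$ be
the orthogonal projection of $g|_I$ on $E_I$.

We compare the local fits $T_Iz$ in the manner of Goldenshluger \& Lepski (2011) and optimize over
dyadic partitions as in Donoho (1997). Let $\|\cdot\|_K$ be the Euclidean norm on a cell $K$, and set
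$$
\pen(I)=C_1\sigma^2|I|^{-2\beta}\ln\frac{en}{|I|},\qquad
B(I)=\max_{\cP'}\sum_{K\in\cP'}\left(\|T_Kz-T_Iz\|_K^2-\pen(K)\right)_+,
$$
where the maximum is over partitions of $I$ into cells. For a partition $\cP$ of $\{0,\dots,n-1\}$
into cells, let $\tilde f_\cP$ equal $T_Iz$ on each $I\in\cP$. Our estimator is
$\tilde f=\tilde f_{\widehat\cP}$, where $\widehat\cP$ minimizes
$$
\crit(\cP)=\sum_{I\in\cP}\{B(I)+\pen(I)\}.
$$
A recursion over the subcells of $I$ gives $B(I)$ in $O(|I|\ln n)$ arithmetic operations, and a
second recursion gives $\widehat\cP$. Thus $\tilde f$ is computed from $z$ in $O(n\ln^2n)$ operations.

\begin{theorem}\label{th:optimal}
Consider the setting of Theorem~\ref{th:wavelets}, let $\ell(j)$ be the scale of $\phi_j$, and fix a
sufficiently large constant $C_1$. Then,
\begin{enumerate}
\item For every $f\in\mathbb R^n$,
\begin{equation}\label{eq:optimal}
E\|\tilde f-f\|^2\le C\min_{M\ne\emptyset}
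\Big\{\|H_M^\perp f\|^2+\sigma^2\sum_{j\in M}\ell(j)^{-2\beta}\ln\frac{en}{\ell(j)}\Big\}.
\end{equation}
In particular, $\RI(\tilde f)\le C\ln n$.
\item Every estimator $\hf$ has $\RI(\hf)\ge c\ln n$.
\end{enumerate}
\end{theorem}

In \eqref{eq:optimal} a Haar atom costs no more than a smooth atom of the same scale, so $\tilde f$
can be far better than the oracle. For a large multiple of a Haar atom of scale $\ell_0$, the oracle
risk has order $\sigma^2/n$, while the risk of $\tilde f$ is $O(\sigma^2n^{-2\beta})$. Unlike the
inequalities of ADP for Q-aggregation, \eqref{eq:optimal} does not have leading constant one.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abramovich, F., De Canditiis, D. \& Pensky, M. (2017). Solution of linear ill-posed problems by model selection and aggregation. arXiv:1710.10921.
\item Bellec, P.C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.
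\item Birg\'e, L. \& Massart, P. (2007). Minimal penalties for Gaussian model selection. {\em Probab. Theory Related Fields} {\bf 138}, 33--73.
\item Cavalier, L. \& Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. {\em Ann. Statist.} {\bf 34}, 1653--1677.
\item Cavalier, L., Golubev, G.K., Picard, D. \& Tsybakov, A.B. (2002). Oracle inequalities for inverse problems. {\em Ann. Statist.} {\bf 30}, 843--874.
\item Cavalier, L. \& Rei{\ss}, M. (2014). Sparse model selection under heterogeneous noise: exact penalisation and data-driven thresholding. {\em Electron. J. Stat.} {\bf 8}, 432--455.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. {\em Ann. Statist.} {\bf 42}, 2340--2381.
\item Dai, D., Rigollet, P. \& Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. {\em Ann. Statist.} {\bf 40}, 1878--1905.
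\item Daubechies, I. (1992). {\em Ten Lectures on Wavelets}. SIAM.
\item Donoho, D.L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. {\em Appl. Comput. Harmon. Anal.} {\bf 2}, 101--126.
\item Donoho, D.L. (1997). CART and best-ortho-basis: a connection. {\em Ann. Statist.} {\bf 25}, 1870--1911.
\item Foster, D.P. \& George, E.I. (1994). The risk inflation criterion for multiple regression. {\em Ann. Statist.} {\bf 22}, 1947--1975.
\item Goldenshluger, A. \& Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\em Ann. Statist.} {\bf 39}, 1608--1632.
\item Hyers, D.H. (1941). On the stability of the linear functional equation. {\em Proc. Natl. Acad. Sci. USA} {\bf 27}, 222--224.
\item Lemari\'e, P.G. \& Malgouyres, G. (1991). Support des fonctions de base dans une analyse multi-r\'esolution. {\em C. R. Acad. Sci. Paris S\'er. I} {\bf 313}, 377--380.
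\item Liang, T., Rakhlin, A. \& Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. {\em Proc. 28th Conference on Learning Theory}, 1260--1285.
\item Massart, P. (2007). {\em Concentration Inequalities and Model Selection}. Springer.
\item Meyer, Y. (1991). Ondelettes sur l'intervalle. {\em Rev. Mat. Iberoamericana} {\bf 7}, 115--133.
\item Pensky, M. (2016). Solution of linear ill-posed problems using overcomplete dictionaries. {\em Ann. Statist.} {\bf 44}, 1739--1764.
\item Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\item Zhang, Y., Wainwright, M.J. \& Jordan, M.I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. {\em Electron. J. Stat.} {\bf 11}, 752--799.
\end{list}}

\section*{Appendix}

By rescaling we take $\sigma=1$. We first prove two lemmas in the general setting of
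Section~\ref{sec:general}. The first is the main step of the lower bound.

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{th:lower}, write $\hf(z)=H_{\hM(z)}z$ and let
$m(g)=E\hf(g+\xi)-g$ be the bias at $g$. For every $f\in\cK$ there is a random variable $W=W(\xi)$
with $EW=0$ such that, for all $g\in\cK$, all integers $k\ge0$ and all values of $\xi$,
\begin{equation}\label{eq:key}
W\le4\|g-f\|^2-2\ip{g-f+2^{-k}m(2^kg)}{\xi}+(12+3k)R.
\end{equation}
\end{lemma}

\begin{proof}
Discard the models with infinite penalty. For $f\in\mathbb R^n$ put
\begin{align*}
J(f,\xi)&=\min_M\left\{\|H_M^\perp(f+\xi)\|^2+\Pen(M)\right\}-\|\xi\|^2\\
&=\min_M\left\{\|H_M^\perp f\|^2+2\ip{H_M^\perp f}{\xi}-\|H_M\xi\|^2+\Pen(M)\right\}
\end{align*}
and $\Gamma(f)=EJ(f,\xi)$. The function $\Gamma$ is bounded below by $\min_M\Pen(M)-S$. It is even,
because $\xi$ is symmetric.

We begin by studying $\Gamma$ along a ray. For $f\in\cK$ and $\hM=\hM(f+\xi)$, let
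$$
b=E\|H_{\hM}^\perp f\|^2,\qquad b'=E\|H_{\hM}\xi\|^2,\qquad \gamma=-2E\ip{H_{\hM}^\perp f}{\xi}.
$$
The risk at $f$ equals $b+b'\le R$, and $\Gamma(f)=b-\gamma-b'+E\Pen(\hM)$. Using the same random
model $\hM$ as a candidate in $J(tf,\xi)$ gives
\begin{equation}\label{eq:ray}
\Gamma(tf)-\Gamma(f)\le(t^2-1)b-(t-1)\gamma\qquad\text{for all } t\in\mathbb R.
\end{equation}
The choice $t=-1$ shows that $\gamma\ge0$. Put $d(f)=\Gamma(f)-\Gamma(2f)$. The choices $t=2$ and
$t=1/2$ give
$$
d(f)\ge\gamma-3b,\qquad d(f/2)\le\gamma/2-3b/4.
$$
Hence $d(f)-3R/2\ge2\{d(f/2)-3R/2\}$ throughout $\cK$. If $d(f)>3R/2$ for some $f\in\cK$, then
$d(2^if)\to\infty$ and $\Gamma(2^if)\to-\infty$, which is impossible. Therefore $d(f)\le3R/2$ and
$\gamma\le3R/2+3b$. We conclude that, for all $f\in\cK$,
\begin{equation}\label{eq:two}
\Gamma(2f)\le\Gamma(f)+3R,\qquad
E\Pen(\hM(f+\xi))=\Gamma(f)+\gamma+b'-b\le\Gamma(f)+4R.
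\end{equation}

Next we compare different rays. Let $\xi'$ be an independent copy of $\xi$, and put
$M'=\hM(2^kg+\xi')$ and $u=2^{-k}\hf(2^kg+\xi')$. Since $u\in V_{M'}$,
$$
J(f,\xi)\le\|u-f\|^2-2\ip{u-f}{\xi}+\Pen(M').
$$
Here $Eu=g+2^{-k}m(2^kg)$ and $E\|u-g\|^2\le R$. Averaging over $\xi'$ and using \eqref{eq:two}, we get
\begin{equation}\label{eq:cross}
J(f,\xi)\le2\|g-f\|^2-2\ip{g-f+2^{-k}m(2^kg)}{\xi}+\Gamma(2^kg)+6R.
\end{equation}
Take $k=0$ in \eqref{eq:cross}, exchange $f$ and $g$, and take expectations. This yields
$\Gamma(g)\le\Gamma(f)+2\|g-f\|^2+6R$. Moreover, $\Gamma(2^kg)\le\Gamma(g)+3kR$ by \eqref{eq:two}.
Substituting both bounds in \eqref{eq:cross} proves \eqref{eq:key} with $W=J(f,\xi)-\Gamma(f)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\cK\neq\{0\}$ be a cone, let $f\in\cK$, and put
$Z=\sup_{g\in\cK}\{2\ip{g-f}{\xi}-\|g-f\|^2/4\}$. Then,
$$
P(Z>x)\le\exp\{-x/(32\,\omega(\cK))\}\qquad\text{for } x\ge64\,G(\cK).
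$$
\end{lemma}

\begin{proof}
We use a weighted supremum, as in Massart (2007, Chapter 4). Let $u$ range over $\cK-f$ and put
$N=\sup_u\ip{u}{\xi}/(\|u\|^2+4x)$. Then $Z>x$ implies $N>1/8$. The definition of $G(\cK)$, applied
at $f/16$, gives $2\ip{u}{\xi}\le\|u\|^2/16+16Z'$ for all $u$, where $Z'\ge0$ and $EZ'\le G(\cK)$.
Thus $EN\le1/32+2G(\cK)/x\le1/16$. Each variable in the supremum defining $N$ has variance at most
$\omega(\cK)/(16x)$. The Gaussian concentration inequality now gives the claim.
\end{proof}

The remaining lemmas concern the setting of Section~\ref{sec:wavelets}. The {\em arc} of an atom is
the interval \eqref{eq:support} reduced modulo $n$, with $s=1$ for Haar atoms. The atom {\em wraps}
if this interval is not contained in $\{0,\dots,n-1\}$. An arc of scale $\ell$ has at most $s\ell$
points, and each point lies in at most $C$ arcs of a given scale. An atom {\em straddles}
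$x\in\mathbb Z_n$ if its arc contains both $x-1$ and $x$. A vector $g$ {\em jumps} at $x$ if its
cyclic increment $g_x-g_{x-1}$ is nonzero. Since wavelets sum to zero, $g$ is orthogonal to every
wavelet that straddles none of its jumps.

We also use the following fact. If $\eta$ is a centered Gaussian vector with $E\|\eta\|^2\le\tau$, then
\begin{equation}\label{eq:chi}
P(\|\eta\|^2>x)\le\sqrt2\,e^{-x/(4\tau)}.
\end{equation}
Indeed, $\|\eta\|^2/E\|\eta\|^2$ is a convex combination of $\chi_1^2$ variables, and
$E\exp(\chi_1^2/4)=\sqrt2$.

\begin{lemma}\label{lem:var}
An atom $\phi$ of scale $\ell$ satisfies $c\ell^{-2\beta}\le v(\phi)\le C/\ell$. Haar atoms satisfy
$v(\phi)\ge c/\ell$, and Daubechies atoms that do not wrap satisfy $v(\phi)\le C\ell^{-2\beta}$.
Moreover, $\|\Sigma\|\le C$, $t_*=\min_jv(\phi_j)\asymp n^{-2\beta}$, and $\pi(M)\le2t_M$ for all $M$.
\end{lemma}

\begin{proof}
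By \eqref{eq:order}, $v(g)\asymp\|D^\beta g\|^2\le C\|Dg\|^2\le C\|g\|^2$. By \eqref{eq:cascade}, the
differences of order $q$ of the Daubechies sequences $\varphi_{\ell k}$ and $w_{\ell k}$, and of their
periodizations, are bounded by
\begin{equation}\label{eq:diff}
C\ell^{-q-1/2},\qquad 0\le q\le\beta.
\end{equation}
The cases $q=0,1$ give $\|D\phi\|^2\le C/\ell$, a bound that is immediate for Haar atoms. The case
$q=\beta$ gives the bound for atoms that do not wrap.

If $g$ has $N$ nonzero entries, then each $g_i$ is a sum of at most $N$ consecutive entries of $Dg$
starting at $i$, so $\|g\|\le N\|Dg\|$. Since $Dg$ has at most $2N$ nonzero entries, iteration gives
$v(\phi)\ge c\ell^{-2\beta}$. At the last point $i$ of the support of a Haar atom,
$|(D^\beta\phi)_i|=\ell^{-1/2}$, so $v(\phi)\ge c/\ell$.

The variances of orthonormal vectors in $V_M$ add up to at most $t_M$. This gives $\pi(M)\le2t_M$
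and $t_*=\min_jv(\phi_j)$. Finally, some Daubechies wavelet of scale at least $cn$ does not wrap, so
$t_*\asymp n^{-2\beta}$.
\end{proof}

Let $P_\ell$ be the orthogonal projection on the span of the periodized sequences $\varphi_{\ell k}$.
Then $g-P_\ell g$ is the projection of $g$ on the Daubechies wavelets of scale at most $\ell$. Each
scaling coefficient of $g$ is $O(\ell^{1/2}\|g\|_\infty)$, so \eqref{eq:diff} implies
\begin{equation}\label{eq:P}
\|P_\ell g\|_\infty\le C\|g\|_\infty,\qquad
\max_{x\in\mathbb Z_n}|(P_\ell g)_x-(P_\ell g)_{x-1}|\le C\|g\|_\infty/\ell.
\end{equation}
Put $\ell_*=n^{1/(2\beta)}$, so that $\Lambda=n/\ell_*=\ell_*^{2\beta-1}$.

\begin{lemma}\label{lem:pair}
There are a model $M_1$ consisting of one Haar atom, a model $M_2$ consisting of at most $C\ln n$
Daubechies atoms, and distinct vectors $g_1\in V_{M_1}$ and $g_2\in V_{M_2}$, such that
$$
t_{M_i}=\pi(M_i)\le C/n\quad(i=1,2),\qquad
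v(u)\ge c\Lambda/n\quad\text{for } u=\frac{g_1-g_2}{\|g_1-g_2\|}.
$$
\end{lemma}

\begin{proof}
Let $g_1$ be the Haar wavelet supported on $\{\ell_0/4,\dots,\ell_0/2-1\}$. Let $\ell$ be the power
of two in $[\ell_*,2\ell_*)$, and put $g_2=P_\ell g_1$. Let $M_2$ consist of the Daubechies scaling
atoms and of the Daubechies wavelets of scale greater than $\ell$ that straddle one of the three
jumps of $g_1$. Then $g_2\in V_{M_2}$, and $M_2$ has at most $C$ atoms of each scale. The jumps are
at distance at least $cn$ from both endpoints, so atoms of $M_2$ that wrap have scale at least $cn$.
By Lemma~\ref{lem:var}, $\pi(M_1)\le C/n$ and $\pi(M_2)\le C(n^{-1}+\ell^{-2\beta})\le C/n$. Each
model is orthonormal, so $t_{M_i}=\pi(M_i)$.

The vector $h=g_1-g_2$ is supported within distance $s\ell$ of the jumps, and its entries are
$O(n^{-1/2})$ by \eqref{eq:P}. Hence $\|h\|^2\le C\ell/n$. At $i=\ell_0/2-1$ we have
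$|(D^\beta g_1)_i|=2\ell_0^{-1/2}$, while $|(D^\beta g_2)_i|\le Cn^{-1/2}/\ell$ by \eqref{eq:P}. Thus
$v(h)\ge c/n$ for large $n$, and $v(u)\ge c/\ell\ge c\Lambda/n$.
\end{proof}

\begin{lemma}\label{lem:noise}
There is a random variable $Y\ge0$ with $P(Y>t)\le Ce^{-ct}$ for all $t>0$, such that
$$
\|H_M\xi\|^2\le\Lambda\,Y\,\pi(M)\qquad\text{simultaneously for all models } M.
$$
\end{lemma}

\begin{proof}
The plan is to embed $V_M$ in a space with an orthogonal basis, made of Daubechies atoms and one
extra vector for each jump.

Fix $c_0=\min\{2^{-J_0},1/(8s)\}$. For $x\in\mathbb Z_n$, let $\chi_x$ be the indicator of
$\{x,\dots,x+n/2-1\}$ modulo $n$. For a power of two $\ell\le c_0n$, let $\rho_{x\ell}$ be the
projection of $\chi_x$ on the Daubechies wavelets of scale at most $\ell$ that straddle $x$. In
particular, $\rho_{x1}=0$. We claim that
\begin{equation}\label{eq:rho}
v(\rho_{x\ell})\le C\|\rho_{x\ell}\|^2/\ell.
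\end{equation}
The vector $\rho_{x\ell}$ vanishes beyond distance $s\ell$ from $x$, and it equals
$\chi_x-P_\ell\chi_x$ within distance $n/4$ of $x$. By \eqref{eq:P}, it is bounded, its increment at
$x$ is $1+O(1/\ell)$, and its other cyclic increments are $O(1/\ell)$. Hence
$v(\rho_{x\ell})\le C\|D\rho_{x\ell}\|^2\le C$. If $\ell$ exceeds a constant, then at least $c\ell$
entries on one side of $x$ have modulus at least $1/8$, and \eqref{eq:rho} follows. For bounded
$\ell$, it follows from $\|\Sigma\|\le C$.

Let $Y_{x\ell}$ be the squared norm of the projection of $\xi$ on the span of $\rho_{x\ell}$, the
Daubechies scaling atoms, and the Daubechies wavelets of scale greater than $\ell$ that straddle $x$.
These vectors are orthogonal, so $EY_{x\ell}\le C/\ell$ by \eqref{eq:rho} and Lemma~\ref{lem:var}.
Let $a_x=\gcd(x,n)$ and define
$$
Y'=\max\left\{\max_j\frac{\ip{\xi}{\phi_j}^2}{\Lambda v(\phi_j)},\
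\max_{x,\ell}\frac{Y_{x\ell}}{\Lambda(a_x^{-1}+\ell^{-2\beta})}\right\}.
$$
With $q=\ell/\ell_*$ and $N=n/a_x$, we have
$$
\ell\Lambda(a_x^{-1}+\ell^{-2\beta})=qN+q^{1-2\beta}\ge\max\{q,\,q^{-1},\,\sqrt N\}.
$$
At most $N$ points $x$ share a given value of $N$, and both $q$ and $N$ run over geometric
progressions of ratio two. For $t\ge1$, \eqref{eq:chi} therefore gives
$$
P(Y'>t)\le\sqrt2\,p\,e^{-\Lambda t/4}+\sqrt2\sum_{q,N}Ne^{-ct\max\{q,\,1/q,\,\sqrt N\}}\le Ce^{-c't}
$$
with a constant $c'>0$, because $p\le2n$ and $\Lambda\ge\sqrt n$.

It remains to prove that $\|H_M\xi\|^2\le C\Lambda Y'\pi(M)$. This is clear if $M$ has no Haar atom.
Otherwise, let $X$ be the set of jumps of the Haar atoms in $M$, which has at least two points. For
$x\in X$, let $\delta_x$ be the cyclic distance to the nearest other point of $X$. Let $\mu_x$ be
the smallest scale of a Daubechies wavelet in $M$ that straddles $x$, with $\mu_x=\infty$ if there
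is none. Let $l_x$ be the largest power of two not exceeding $\max\{1,c_0\min(\delta_x,\mu_x)\}$.

Let $\mathcal B_x$ be the set of Daubechies wavelets of scale at most $l_x$ that straddle $x$. Its
members do not belong to $M$ and straddle no other point of $X$. On the arc of each of them, a Haar
atom of $M$ equals a constant plus $\chi_x$ times its increment at $x$. The projection of this Haar
atom on the span of $\mathcal B_x$ is thus a multiple of $\rho_{xl_x}$. Consequently, $V_M$ lies in
the span of the vectors $\rho_{xl_x}$, $x\in X$, and of the following Daubechies atoms: those in $M$,
the scaling atoms, and the wavelets that straddle some $x\in X$ and have scale greater than $l_x$.
None of these atoms belongs to any $\mathcal B_x$, and the sets $\mathcal B_x$ are disjoint. The
spanning family is therefore orthogonal, and
\begin{equation}\label{eq:embed}
\|H_M\xi\|^2\le\sum_{j\in M}\ip{\xi}{\phi_j}^2+\sum_{x\in X}Y_{xl_x}
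\le\Lambda Y'\Big\{\pi(M)+\sum_{x\in X}(a_x^{-1}+l_x^{-2\beta})\Big\}.
\end{equation}

A Haar atom of scale $\ell$ has at most three jumps, each with $a_x\ge\ell/2$. So
$\sum_Xa_x^{-1}\le C\pi(M)$ by Lemma~\ref{lem:var}. Distinct points $x$ and $x'$ are at distance at
least $\min(a_x,a_{x'})$, and a point is the nearest neighbor of at most two others. So
$\sum_X\delta_x^{-2\beta}\le\sum_X\delta_x^{-1}\le3\sum_Xa_x^{-1}$. Finally, assign each $x$ with
$\mu_x<\delta_x$ to a wavelet of $M$ that attains $\mu_x$. The points assigned to a wavelet of scale
$\mu$ lie in its arc and are more than $\mu$ apart, so there are at most $C$ of them. By
Lemma~\ref{lem:var}, the sum of $\mu_x^{-2\beta}$ over these $x$ is at most $C\pi(M)$. Since
$l_x\ge c\min(\delta_x,\mu_x)$, the last sum in \eqref{eq:embed} is at most $C\pi(M)$. We may take
$Y=CY'$.
\end{proof}

\begin{lemma}\label{lem:local}
If $\ell_1$ is a sufficiently large constant, then for every cell $I$ the map $T_I$ is well defined,
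is the identity on $E_I$, and satisfies $\|T_Ig\|_I\le C\|g\|_I$ and $E\|T_I\xi\|_I^2\le C|I|^{-2\beta}$.
\end{lemma}

\begin{proof}
For $\ell=|I|<\ell_1$, the claim follows from $\|\Sigma\|\le C$. Let $\ell\ge\ell_1$ and let $I$
start at $\ell m$. By \eqref{eq:support}, $E_I$ is spanned by the restrictions of
$\varphi_{\ell,m+k}$, $-s<k\le0$. Since $\int\varphi=1$, \eqref{eq:cascade} gives
$$
\varphi_{\ell,m+k}(i)=\ell^{-1/2}\{\varphi(i/\ell-m-k)+O(1/\ell)\}.
$$
Comparing Riemann sums with integrals, we see that the $s\times s$ matrix with entries
$\ip{\zeta_{Ik}}{\varphi_{\ell,m+k'}}$ differs from the identity by $O(1/\ell)$. For large $\ell_1$
its inverse has norm at most two. Thus $T_I$ is a well defined projection on $E_I$, and
$\|T_Ig\|_I^2\le C\sum_k\ip{g}{\zeta_{Ik}}^2$. The functions $\zeta_k$ are smooth and compactly
supported in $(0,1)$, so $\|\zeta_{Ik}\|\le C$ and
$v(\zeta_{Ik})\le C\|D^\beta\zeta_{Ik}\|^2\le C\ell^{-2\beta}$.
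\end{proof}

\subsection*{Proof of Theorem \ref{th:lower}}

Since $EW=0$, the infimum of the right-hand side of \eqref{eq:key} over any family of pairs $(g,k)$
has nonnegative expectation. Note also that $\|m(g)\|\le\sqrt R$ on $\cK$.

For the first part, consider the norm $|g|_*=E|\ip{g}{\xi}|=\sqrt{2v(g)/\pi}$. For any vectors $g$
and $g'$,
$$
E\min\{-2\ip{g}{\xi},-2\ip{g'}{\xi}\}=-|g-g'|_*.
$$
The pairs $(f,0)$ and $(f,1)$ therefore give $|m(f)-m(2f)/2|_*\le15R$ for every $f\in\cK$. Since $m$
is bounded on $\cK$, we can telescope as in Hyers (1941):
$$
|m(f)|_*=\Big|\sum_{i\ge0}2^{-i}\{m(2^if)-m(2^{i+1}f)/2\}\Big|_*\le30R.
$$
The pairs $(f,0)$ and $(g,0)$ give $|g-f+m(g)-m(f)|_*\le4\|g-f\|^2+12R$. Hence
$$
|g-f|_*\le4\|g-f\|^2+72R\qquad\text{for all } f,g\in\cK.
$$
Given $f\ne g$, rescale both so that $\|g-f\|^2=18R$. Then $|g-f|_*\le144R$, and so
$v(g-f)/\|g-f\|^2\le576\pi R\le2000R$.

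For the second part, let $k$ be the smallest nonnegative integer with $4^k\ge S/R$, and let $g$
range over $\cK$ in \eqref{eq:key}. Since $E\|\xi\|\le\sqrt S$,
$$
E\sup_{g\in\cK}\left\{2\ip{g-f}{\xi}-4\|g-f\|^2\right\}\le(12+3k)R+2^{1-k}\sqrt{RS}\le(14+3k)R.
$$
Replacing $f$ and $g$ by $f/4$ and $g/4$, we obtain $G(\cK)\le4(14+3k)R\le CR\ln(e+S/R)$.
\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:index}}

Suppose that $\varrho=\RI(\hf_{\hM})$ is finite. We first check that $\varrho\ge1$. Fix a nonempty
$M\in\cM$, and choose $f\in V_M$ outside each of the finitely many $V_{M'}$ that do not contain
$V_M$. The risk at $af$ is at most $\varrho t_M$ for all $a$, so $P(V_{\hM}\supseteq V_M)\to1$ as
$a\to\infty$. On this event the loss is at least $\|H_M\xi\|^2$. Hence $\varrho t_M\ge t_M$.

On $\cK_t$ the risk is at most $R=\varrho t\ge t_*$. By Theorem~\ref{th:lower},
$G(\cK_t)+L\omega(\cK_t)\le CL\varrho t$, which proves the first part.

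For the second part, let $\lambda=128\,\cI$, fix a nonempty $M\in\cM$, and put $g=H_Mf$ and
$\hf=\hf_{\hM}$. Since $\|z-\hf_M\|\le\|z-g\|$, \eqref{eq:mhat} implies
$$
\|\hf-f\|^2\le\|g-f\|^2+2\ip{\hf-g}{\xi}+\lambda(t_M-t_{\hM}).
$$
Let $\tau_k=2^kt_M$, and let $Z_k$ be the variable of Lemma~\ref{lem:tail} for the cone
$\cK_{\tau_k}$ and its point $g$. If $k\ge0$ is the smallest integer with $t_{\hM}\le\tau_k$, then
$\tau_k\le2S$, $t_M-t_{\hM}\le(3t_M-\tau_k)/2$, and
$$
2\ip{\hf-g}{\xi}\le Z_k+\tfrac12\|\hf-f\|^2+\tfrac12\|g-f\|^2.
$$
Therefore,
$$
\|\hf-f\|^2\le3\|g-f\|^2+3\lambda t_M+2\sum_{k\ge0:\,\tau_k\le2S}(Z_k-\lambda\tau_k/2)_+.
$$
We have $\lambda\tau_k/2\ge64\{G(\cK_{\tau_k})+L\omega(\cK_{\tau_k})\}$, so Lemma~\ref{lem:tail} gives
$$
E(Z_k-\lambda\tau_k/2)_+\le32\,\omega(\cK_{\tau_k})\,e^{-2L}\le32\,\cI\,\tau_kt_*/S.
$$
The $\tau_k$ in the sum add up to at most $4S$. Hence
$E\|\hf-f\|^2\le3\|H_M^\perp f\|^2+640\,\cI\,t_M$. Finally, $\cI\ge1$ because
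$G(\cK_{t_M})\ge E\|H_M\xi\|^2=t_M$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:wavelets}}

We use the notation of Lemma~\ref{lem:pair} and put $M_0=M_1\cup M_2$. Thus
\begin{equation}\label{eq:M0}
u\in V_{M_0},\qquad v(u)\ge c\Lambda/n,\qquad \Lambda\,\pi(M_0)\le Cv(u).
\end{equation}

\noindent{\em Part 1.} Let $\cK$ consist of the positive multiples of $g_1$ and $g_2$. Then
$\Ror\le C/n$ on $\cK$, and $\omega(\cK)\ge c\Lambda/n$. The claim follows from the first part of
Theorem~\ref{th:lower}.

\medskip\noindent{\em Part 2, upper bound.} Write $\hf=\hf^{\alpha,\lambda}$. Fix a nonempty model
$M'$ and put $g=H_{M'}f$. Expanding the inequality $Q(\hat\theta)\le\|z-g\|^2+\lambda\pi(M')$, we get
$$
\alpha\sum_M\hat\theta_M\|\hf_M-f\|^2+(1-\alpha)\|\hf-f\|^2
\le\|g-f\|^2+\lambda\pi(M')+\sum_M\hat\theta_M\{2\ip{\hf_M-g}{\xi}-\lambda\pi(M)\}.
$$
Moreover,
$$
2\ip{\hf_M-g}{\xi}\le8\|H_{M\cup M'}\xi\|^2+\tfrac14\|\hf_M-f\|^2+\tfrac14\|g-f\|^2.
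$$
By Jensen's inequality and Lemma~\ref{lem:noise},
$$
\tfrac34\|\hf-f\|^2\le\tfrac54\|g-f\|^2+2\lambda\pi(M')+8\|\xi\|^2\,1\{8\Lambda Y>\lambda\}.
$$
Take $\lambda=C_2\Lambda\ln n$ with a large constant $C_2$. Since $E\|\xi\|^4\le Cn^2$, the
Cauchy--Schwarz inequality bounds the expectation of the last term by $Cn^{-2\beta}\le Ct_*$. As
$\pi(M')\le2t_{M'}$, we obtain $\RI(\hf)\le C\Lambda\ln n$.

\medskip\noindent{\em Part 2, lower bound.} Every model with $\hat\theta_M>0$ minimizes the partial
derivative of $Q$ at $\hat\theta$. Up to a term that does not depend on $M$, this derivative is
$$
\Delta(M)=-(2-\alpha)\|\hf_M\|^2+2(1-\alpha)\ip{\hf}{\hf_M}+\lambda\pi(M).
$$
Note that $2(1-\alpha)\le1\le2-\alpha\le2$. Let $\epsilon>0$ be a small constant.

Suppose first that $\lambda\le\epsilon\Lambda\ln n$, and take $f=0$. For a model with
$\hat\theta_M>0$, put $h_M=\hf_{M\cup M_0}-\hf_M$. This vector is orthogonal to $\hf_M$, so the
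inequality $\Delta(M)\le\Delta(M\cup M_0)$ gives
$\|h_M\|^2\le\|\hf\|\,\|h_M\|+\lambda\pi(M_0)$. Hence $\|h_M\|\le\|\hf\|+\sqrt{\lambda\pi(M_0)}$.
Since $u\in V_{M_0}$, we have $\ip{h_M}{u}=\ip{\xi-\hf_M}{u}$. Averaging with the weights
$\hat\theta_M$ and using \eqref{eq:M0}, we find
$$
|\ip{\xi}{u}|\le2\|\hf\|+\sqrt{C\epsilon\,v(u)\ln n}.
$$
If $\epsilon$ is small and $n$ is large, a standard normal variable exceeds
$2+\sqrt{C\epsilon\ln n}$ with probability at least $n^{-1/2}$. Thus
$E\|\hf\|^2\ge n^{-1/2}v(u)\ge c\Lambda n^{-3/2}$. Since $\Ror(0)=t_*\le Cn^{-2}$, it follows that
$\RI(\hf)\ge c\Lambda\sqrt n\ge c\Lambda\ln n$.

Suppose now that $\lambda>\epsilon\Lambda\ln n$. Let $\phi_*$ be an atom with $v(\phi_*)=t_*$, and
take $f=a\phi_*$ with $a=\sqrt{\lambda t_*}/10$. Then $\Ror(f)=t_*$. By Lemma~\ref{lem:noise}, the
event $\Lambda Y\le\lambda/100$ has probability at least $1/2$ for large $n$. On this event every
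nonempty $M$ satisfies
$$
\|\hf_M\|\le a+\|H_M\xi\|\le\sqrt{\lambda\pi(M)}/5.
$$
If also $\|\hf\|\le2a$, then $\Delta(M)\ge(1-3/25)\lambda\pi(M)>0=\Delta(\emptyset)$ for all nonempty
$M$, so $\hf=0$. On this event, therefore, either $\hf=0$ or $\|\hf\|>2a$. In both cases
$\|\hf-f\|\ge a$. Hence $\RI(\hf)\ge\lambda/200\ge c\Lambda\ln n$.

\medskip\noindent{\em Part 3.} Let $\epsilon>0$ be a small constant, and take $f=a\phi_*$ with
$a=\sqrt{\epsilon\Lambda t_*}/2$. The variable $\ip{z}{u}$ is normal with variance $v(u)$. Whatever
its mean, the event $\ip{z}{u}^2\ge v(u)$ has probability at least $0.3$. We work on this event.
The selected model maximizes $\|\hf_M\|^2-\lambda\pi(M)$. If $\lambda\le\epsilon\Lambda$, comparison
with $M_0$ and \eqref{eq:M0} give
$$
\|\hf^{1,\lambda}\|^2\ge v(u)-\lambda\pi(M_0)\ge v(u)/2\ge4a^2.
$$
If $\lambda>\epsilon\Lambda$, comparison with the empty model shows that either $\hf^{1,\lambda}=0$
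or $\|\hf^{1,\lambda}\|^2\ge\lambda t_*\ge4a^2$. So for every $\lambda\ge0$ we have
$\|\hf^{1,\lambda}-f\|^2\ge a^2=\epsilon\Lambda\Ror(f)/4$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:optimal}}

\noindent{\em Part 1.} Fix a nonempty model $M$ and put $g=H_Mf$. Starting from the cells of length
$\ell_0$, halve a cell $I$ whenever it meets the arc of a wavelet in $M$, of either type, whose scale
is at most $|I|$. Let $\cP$ be the resulting partition. An atom $\phi_j$ causes at most $C$ splits of
cells of each length $\ell\ge\ell(j)$. Summing a geometric series, we obtain
\begin{equation}\label{eq:cost}
\sum_{I\in\cP}\pen(I)\le C\sum_{j\in M}\ell(j)^{-2\beta}\ln\frac{en}{\ell(j)}.
\end{equation}

An atom of $M$ that does not vanish on $I\in\cP$ is a scaling atom or a wavelet of scale at least
$2|I|$. If it is a Daubechies atom, its restriction to $I$ lies in $E_I$ by the refinement equations.
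If it is a Haar atom, it is constant on $I$, and $E_I$ contains the constants because
$\sum_k\varphi(\cdot-k)=1$. Hence $g|_I\in E_I$. By refinement again, $g|_K\in E_K$ for every cell
$K\subseteq I$. For all such $K$, Lemma~\ref{lem:local} yields
\begin{equation}\label{eq:bias}
\|T_Kf-f\|_K\le C\|f-g\|_K.
\end{equation}
In particular,
\begin{equation}\label{eq:fixed}
E\|\tilde f_\cP-f\|^2\le C\|f-g\|^2+C\sum_{I\in\cP}\pen(I).
\end{equation}

Any two cells are nested or disjoint. If $I\in\cP$ is a union of cells of $\widehat\cP$, then
$$
\|\tilde f-\tilde f_\cP\|_I^2\le B(I)+\sum_{K\in\widehat\cP,\ K\subseteq I}\pen(K).
$$
The remaining points are covered by cells of $\widehat\cP$ that are unions of cells of $\cP$, and
there the same bound holds with the partitions exchanged. Adding these bounds gives
\begin{equation}\label{eq:GL}
\|\tilde f-\tilde f_\cP\|^2\le\crit(\cP)+\crit(\widehat\cP)\le2\crit(\cP).
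\end{equation}

For $K\subseteq I\in\cP$, we have
$\|T_Kz-T_Iz\|_K^2\le2\|T_Iz-f\|_K^2+4\|T_Kf-f\|_K^2+4\|T_K\xi\|_K^2$. By \eqref{eq:bias},
$$
\sum_{I\in\cP}B(I)\le2\|\tilde f_\cP-f\|^2+C\|f-g\|^2+\sum_K\left(4\|T_K\xi\|_K^2-\pen(K)\right)_+,
$$
where the last sum is over all cells. By \eqref{eq:chi} and Lemma~\ref{lem:local}, its expectation
is at most
$$
C\sum_{\ell}\frac n\ell\,\ell^{-2\beta}\left(\frac{\ell}{n}\right)^{2\beta+2}\le Cn^{-2\beta}
$$
when $C_1$ is large enough. Here $\ell$ runs over the powers of two up to $\ell_0$. Together with
\eqref{eq:cost}, \eqref{eq:fixed} and \eqref{eq:GL}, this proves \eqref{eq:optimal}. By
Lemma~\ref{lem:var}, $\sum_{j\in M}\ell(j)^{-2\beta}\le C\pi(M)\le Ct_M$, so
$\RI(\tilde f)\le C\ln n$.

\medskip\noindent{\em Part 2.} This is the standard argument for a single basis. At least $n/4$
Daubechies wavelets $\phi_j$ of scale two do not wrap. They are shifts of the wavelet filter, which
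has at least $\beta$ vanishing moments because $w\in C^\beta$ (Daubechies, 1992, Section 5.5). Hence
$\phi_j=(D^T)^\beta u_j$ with $\|u_j\|\le C$. By \eqref{eq:order},
$$
\|A\phi_j\|=\sup_{g\ne0}\frac{\ip{\phi_j}{g}}{\|A^{-T}g\|}
=\sup_{g\ne0}\frac{\ip{u_j}{D^\beta g}}{\|A^{-T}g\|}\le C.
$$
The signals $a\phi_j$ are at squared distance $2a^2$ from one another, and the Kullback--Leibler
divergences between the corresponding laws of $y$ are at most $Ca^2$. Take $a^2$ to be a small
multiple of $\ln n$. By Fano's lemma (Tsybakov, 2009, Chapter 2), every estimator has risk at least
$c\ln n$ at one of these signals, whereas $\Ror(a\phi_j)\le v(\phi_j)\le C$. \hfill$\Box$

\end{document}
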